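\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rlin}{\mathcal{R}_{\mathsf{lin}}}
\newcommand{\Hg}{H^{\mathsf{g}}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\Ab}{\mathsf{A}}
\newcommand{\Zb}{\mathbf{Z}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

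\title{Compute--Forward with Reed--Solomon Inner Codes: A Larger Single-Letter Region, with Gain Approaching the Number of Users on Some Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a single-letter achievable rate region for recovering finite-field linear combinations of codewords over a $K$-user discrete memoryless multiple-access channel, when every user appears in some desired combination. The users place Reed--Solomon codes inside a nested linear code. The receiver can then determine low-degree polynomials of the inputs at small cost, without determining the inputs. For every such channel, the region contains the simultaneous decoding region of Lim, Feng, Pastore, Nazer, and Gastpar. On specially constructed channels with large alphabets, the gain approaches a factor of $K$, which is the most possible. Specifically, for every $K\ge2$, $N\ge1$, and $\epsilon>0$, there is a channel on which a weighted sum can be computed with every user at rate $(1-\epsilon)C$, where $C$ bounds each user's rate under any code. On that channel, the earlier region has \emph{sum} rate at most $(1+\epsilon)C$. This holds even if it is optimized over all finite fields, input distributions, and symbol mappings, combined with time sharing and superposition, and applied to blocks of $N$ channel uses.
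\end{abstract}

\begin{IEEEkeywords}
Compute--forward, Reed--Solomon codes, nested linear codes, joint decoding, multiple-access channel
\end{IEEEkeywords}

\section{Introduction}

A receiver that wants a function of several sequences can benefit from codes that respect the function. K\"orner and Marton~\cite{KM} showed this for the modulo-two sum of two sources. Nazer and Gastpar~\cite{NG} built the compute--forward strategy for Gaussian networks on the same principle. Padakandla and Pradhan~\cite{PP} extended it to arbitrary discrete memoryless multiple-access channels (DM-MACs), and added a superposed layer of individually decoded messages in the manner of Ahlswede and Han~\cite{AH}.

Our starting point is the main theorem of Lim, Feng, Pastore, Nazer, and Gastpar~\cite[Theorem~1]{LFPNG}. It states that two users can convey a weighted sum of their codewords if
\begin{equation}\label{eq:old}
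R_k<H(U_k)-H(a_1U_1+a_2U_2|Y),\qquad k=1,2,
\end{equation}
or if their rates lie in a second region where both codewords are recovered. The same authors later enlarged this region and extended it to any number of users and combinations~\cite{LFPNG2}, and then to continuous inputs~\cite{PLFNG}. To our knowledge, \cite{LFPNG2} and the two-layer scheme of~\cite{PP} give the best published single-letter regions for general DM-MACs. Sen, Lim, and Kim~\cite{SLK} proved that, for two users and a combination matched to the channel, no decoder does better with the random nested linear ensemble. This leaves open how much can be gained with other codes.

There are indications from related problems that something can be gained. Niesen and Whiting~\cite{NW} showed that lattice compute--forward loses degrees of freedom in Gaussian networks with several receivers that may decode general functions. For the K\"orner--Marton source problem, Tsujino and Watanabe~\cite{TW}, following numerical work of Kakishima and Watanabe, determined when a multi-letter Ahlswede--Han scheme beats Slepian--Wolf coding.

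In this paper, we replace the entropies in~\eqref{eq:old} by \emph{graded} entropies, in which a polynomial of the inputs is charged according to its degree. Theorem~\ref{thm:one} treats one linear combination over a DM-MAC. Theorem~\ref{thm:many} treats any coefficient matrix without a zero column, and contains the region of~\cite{LFPNG2} for such matrices. Theorem~\ref{thm:gain} constructs channels on which the new region is within a factor $1-\epsilon$ of capacity, while the earlier regions reach only about $1/K$ of it. The comparison covers all choices of auxiliary variables and the $N$-letter extension, for any $N$ fixed before the channel. Since time division always reaches $1/K$ of capacity, no larger gain is possible. These channels have large alphabets, and we do not claim a strict gain on every channel.

The coding idea is as follows. A product of two random linear codewords is essentially unconstrained, so a product term in the channel acts as noise until the receiver pays to resolve it. A product of two low-rate Reed--Solomon codewords is again a low-rate Reed--Solomon codeword, and is cheap to resolve. This property is the basis of secure multiparty computation~\cite{BGW} and Lagrange coded computing~\cite{LCC}. Problems that mix sums and products were proposed by Zamir~\cite{Zamir} as obstacles to structured coding, and Malak~\cite{Malak} computes bilinear functions of sources by nonlinear preprocessing and linear coding. Our outer code is not new: we analyze it by the rank classification of~\cite{LFPNG2} and the passage from binning to channel coding used in~\cite{YAG}.

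Most of the work lies in bounding the earlier regions over auxiliary alphabets of unlimited size. We use bilinear maps that are far from symmetric on every large set. They come from a variant of the counting argument for $p$-groups with only small abelian subgroups~\cite{Ol,BGH}. We turn this property into an entropy inequality using conditionally independent copies, as in entropic sumset theory~\cite{Tao} and the entropic approach to Sidorenko's conjecture~\cite{Sz}.

Our notation is standard~\cite{EK}. Logarithms are to base two, $[1:K]=\{1,\ldots,K\}$, and $U_\Tc=(U_k:k\in\Tc)$. The $k$th unit vector is $\eb_k$. For $\bb\in\F_q^K$ and a subspace $\Bc\subseteq\F_q^K$, we write $W_{\bb}=\sum_kb_kU_k$ and $W_\Bc=(W_{\bb}:\bb\in\Bc)$. An \emph{information set} of $\Bc$ is a set $\Tc$ of coordinates on which the projection $\Bc\to\F_q^\Tc$ is bijective. All random variables have finite alphabets.

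\section{Problem Statement}

We use the formulation of~\cite{LFPNG}. A DM-MAC is a conditional pmf $p(y|x_1,\ldots,x_K)$ on finite alphabets, used independently over time. Fix a finite field $\F_q$, a finite field $\F\supseteq\F_q$, and a matrix $\Ab$ over $\F_q$ with $K$ columns, none of them zero. The finite-field theorems of~\cite{LFPNG,LFPNG2} take $\F=\F_q$.

A code of blocklength $n$ and rates $R_1,\ldots,R_K\ge0$ consists of
\begin{itemize}
\item a set of $\lceil2^{nR_k}\rceil$ messages for each user $k$,
\item encoders that give each message a channel input sequence and a \emph{label} in $\F^n$, where different messages of the same user have different labels, and
\item a decoder that uses $Y^n$ to estimate the linear combinations of the $K$ labels specified by the rows of $\Ab$.
\end{itemize}
The messages are independent and uniform. A rate tuple is \emph{achievable} if there are codes with these rates whose average probability of error tends to zero as $n\to\infty$. In the integer version of the problem, the labels lie in $\mathbb{R}^n$ and $\Ab$ has integer entries.

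\section{Main Results}

We first define the quantities that replace the entropies in~\eqref{eq:old}. We then give the rate regions and compare them with the earlier ones.

\subsection{Computing One Linear Combination}

\begin{definition}[Graded input]
A graded input consists of an extension field $\F_Q$ of $\F_q$, integers $m,t\ge0$, weights $\rho_1,\ldots,\rho_m\in[1/Q,1)$, symbol mappings $X_k=x_k(U_k)$, and independent random variables
\[
U_k=(V_k,\bar U_k)\in\F_Q^m\times\F_q^t,\qquad k\in[1:K].
\]
Here $V_k=(V_{k1},\ldots,V_{km})$ is uniform and $p(\bar u_k|v_k)$ is arbitrary. The \emph{graded entropy} of $U_k$ is
\[
\Hg(U_k)=\sum_{j=1}^m\rho_j\log Q+H(\bar U_k|V_k).
\]
The \emph{weighted degree} of a monomial $\prod_{k,j}V_{kj}^{e_{kj}}$ is $\sum_{k,j}e_{kj}\rho_j$. That of a polynomial is the maximum over its monomials.
\end{definition}

\begin{definition}[Graded conditional entropy]\label{def:cond}
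Let $\tilde Y$ be a function of $(Y,U_1,\ldots,U_K)$, and let $\gamma=(\log Q)/\sqrt Q$. For a function $F$ of $(U_1,\ldots,U_K)$, set $\cost(F|\tilde Y)=H(F|\tilde Y)$, with one exception. If $F$ is a polynomial over $\F_Q$ in the $V_{kj}$ of weighted degree $\theta\le1$, its cost is the smaller of $H(F|\tilde Y)$ and
\begin{equation}\label{eq:cost}
\gamma+\min_{\omega}\sum_{y}p_{\tilde Y}(y)\,\omega(y)\,H(F|\tilde Y=y),
\end{equation}
where $\omega$ takes values in $[0,1]$ and satisfies $\E\omega(\tilde Y)\ge\theta$. For a function $W$ of $(U_1,\ldots,U_K)$, define
\[
\Hg(W|\tilde Y)=\inf\sum_i\cost(F_i|\tilde Y,F_1,\ldots,F_{i-1}),
\]
where the infimum is over finite sequences $F_1,F_2,\ldots$ that, together with $\tilde Y$, determine $W$.
\end{definition}

In words, a polynomial of weighted degree $\theta$ is charged only on the most informative fraction $\theta$ of the observations. A constant $\omega$ shows that its cost is at most $\theta H(F|\tilde Y)+\gamma$. We always have $0\le\Hg(W|\tilde Y)\le H(W|\tilde Y)$. For $m=0$, both graded quantities are ordinary entropies.

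\begin{theorem}[Graded Compute--Forward]\label{thm:one}
Let $\ab\in\F_q^K$ have nonzero entries. A rate tuple with $\max_kR_k<\log|\F|$ is achievable for the coefficient vector $\ab$ if, for some graded input,
\begin{equation}\label{eq:one}
R_k<\Hg(U_k)-\Hg(W_{\ab}|Y),\qquad k\in[1:K].
\end{equation}
\end{theorem}

\begin{example}\label{ex:one}
Let $K=2$, $q=Q$, $|\F|=Q^2$, $\ab=[1~1]$, and $2\le m\le Q$. User $k$ sends $(V_k,\bar U_k)\in\F_Q^m\times\F_Q$. The receiver sees $V_1+V_2$ with probability $1/m$ and an erasure otherwise. It also always sees $\bar U_1+\bar U_2+\phi(V_1,V_2)$, where $\phi$ is a polynomial of total degree $e\le m$.

Take uniform inputs and all weights $1/m$, so that $\Hg(U_k)=2\log Q$. The polynomial $\phi$ costs at most $(e/m)\log Q+\gamma$. Each coordinate of $V_1+V_2$ costs at most $\gamma$, with $\omega$ selecting the unerased outputs. After that, $\bar U_1+\bar U_2$ costs nothing. Each user can thus send at any rate below
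\[
\Big(2-\frac em-\frac{m+1}{\sqrt Q}\Big)\log Q,
\]
while the cut-set bound is $2\log Q$.

Suppose that $\phi$ is a nondegenerate alternating form. Then $\phi(V_1,V_2)$ is uniform given any nonzero value of $V_1+V_2$, and~\eqref{eq:old} with the same inputs gives only $(1+Q^{-m})\log Q$. Other auxiliary variables in~\eqref{eq:old} do better, so this calculation alone does not separate the regions. Theorem~\ref{thm:gain} accounts for all choices.
\end{example}

\subsection{Computing Several Linear Combinations}

\begin{theorem}[Simultaneous Decoding]\label{thm:many}
A rate tuple with $\max_kR_k<\log|\F|$ is achievable for $\Ab$ if there are a graded input and a subspace $\Bc\subseteq\F_q^K$ containing the rows of $\Ab$ with the following property. Every proper subspace $\Cc$ of $\Bc$, including $\{\mathbf 0\}$, has a complement $\Dc$ in $\Bc$ such that
\begin{equation}\label{eq:many}
\sum_{k\in\Tc}R_k<\sum_{k\in\Tc}\Hg(U_k)-\Hg(W_\Bc|Y,W_\Cc)
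\end{equation}
for every information set $\Tc$ of $\Dc$.
\end{theorem}

Theorems~\ref{thm:one} and~\ref{thm:many} are proved in Section~\ref{sec:ach}.

\begin{remark}\label{rem:contains}
For $\Cc=\{\bb\in\Bc:b_k=0\}$, the set $\{k\}$ is an information set of every complement. Hence~\eqref{eq:many} implies $R_k<\Hg(U_k)$. In particular, the constraint $R_k<\log|\F|$ is automatic when $m=0$ and $t=1$. In that case, \eqref{eq:many} is the inequality of~\cite[Theorem~1]{LFPNG2}, where $\Dc$ is spanned by part of a chosen basis of $\Bc$. So Theorem~\ref{thm:many} contains that region, and with it the region of~\cite[Theorem~1]{LFPNG}, for every DM-MAC.
\end{remark}

\subsection{The Gain over Nested Linear Codes}

We compare with a deliberately generous version of the earlier regions. It serves only as an envelope for them and need not be achievable.

\begin{definition}[Linear benchmark]\label{def:lin}
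Choose any finite field $\mathbb K$ and a subspace $\Bc\subseteq\mathbb K^K$ on which no coordinate vanishes identically. Choose a random variable $\Theta$, variables $U_1,\ldots,U_K\in\mathbb K$ that are conditionally independent given $\Theta$, and inputs $X_k=x_k(\Theta,U_k)$. Consider the tuples $R_k=R_k'+R_k''$, with $R_k',R_k''\ge0$, that satisfy two conditions.
\begin{enumerate}
\item[(L1)] Every proper subspace $\Cc$ of $\Bc$ has a complement $\Dc$ in $\Bc$ all of whose information sets $\Tc$ satisfy
\[
\sum_{k\in\Tc}R_k''\le H(U_\Tc|\Theta)-H(W_\Bc|Y,\Theta,W_\Cc).
\]
\item[(L2)] Some information set $\Tc$ of $\Bc$ satisfies $\sum_{k=1}^KR_k'+\sum_{k\in\Tc}R_k''\le I(\Theta,W_\Bc;Y)$.
\end{enumerate}
Let $\Rlin$ be the closed convex hull of all such tuples. Let $\Rlin^{(N)}$ be $1/N$ times this region for the $N$-fold product channel.
\end{definition}

With $\Theta$ constant and $R_k'=0$, condition (L2) follows from (L1) for $\Cc=\{\mathbf 0\}$. Thus $\Rlin$ contains the finite-field regions of~\cite{LFPNG,LFPNG2} over every field. It also contains the integer region of~\cite[Theorem~2]{LFPNG}, which is derived from a large prime field.

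The variable $\Theta$ covers coded time sharing and individually decoded layers. In particular, the two-layer rates of~\cite[Definition~6]{PP} satisfy (L1) and (L2) with $\Theta$ the pair of first-layer variables. Randomized symbol mappings are covered by appending their independent randomness to $\Theta$, which can only relax the conditions.

\begin{theorem}[Gain of a Factor $K$]\label{thm:gain}
Fix $K\ge2$, $N\ge1$, $C>0$, $\epsilon\in(0,1)$, the fields $\F_q\subseteq\F$, and $\ab\in\F_q^K$ with nonzero entries. There is a $K$-user DM-MAC such that
\begin{enumerate}
\item[(i)] every tuple with $R_k\le(1-\epsilon)C$ and $R_k<\log|\F|$ for all $k$ is achievable by Theorem~\ref{thm:one};
\item[(ii)] every achievable tuple has $R_k\le C$ for all $k$;
\item[(iii)] every tuple in $\Rlin^{(N)}$ has $R_1+\cdots+R_K\le(1+\epsilon)C$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:gain}.

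\begin{remark}
For $C\le\log|\F|$, the ratio of sum rates is at least $K(1-\epsilon)/(1+\epsilon)$. No ratio above $K$ is possible on any channel. Indeed, the desired combination and the other messages determine message $k$. By Fano's inequality, every achievable tuple therefore has $R_k\le C_k$, where $C_k$ is the largest capacity available to user $k$ with the other inputs held fixed. Time division gives each user $C_k/K$.
\end{remark}

\begin{remark}
For $C=(\log|\F|)/(1-\epsilon)$, the closure of the region in Theorem~\ref{thm:one} is exactly the capacity region $[0,\log|\F|]^K$, since distinct labels force $R_k\le\log|\F|$. For the modulo-two sum, each user approaches one bit per channel use, while the benchmark gives little more than one bit to all users together.
\end{remark}

The gain carries over to integer combinations of real labels. The proof is in Appendix~\ref{app:int}.

\begin{corollary}[Integer Compute--Forward]\label{cor:int}
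Let $\ab\in\mathbb Z^K$ have nonzero entries, and let $p>K$ be prime. Suppose that $R_1=\cdots=R_K=R<\log p$ satisfies~\eqref{eq:one} for $q=p$ and the all-ones coefficient vector. Then the symmetric rate $(1-\log K/\log p)R$ is achievable for $\ab$ in the integer problem. Consequently, for all $K,N,C,\epsilon$ as in Theorem~\ref{thm:gain}, there is a DM-MAC on which the symmetric rate $(1-\epsilon)C$ is achievable in the integer problem, and (ii) and (iii) hold.
\end{corollary}

\section{Concatenated Coding Architecture}

\subsection{High-Level Overview}

We group the channel uses into blocks of length $Q$. Within a block, each coordinate $V_{kj}$ follows a Reed--Solomon codeword of rate about $\rho_j$. These codewords are not dithered, since products of dithered codewords need not have low degree. The inner code does not have to be decodable. It only lowers the entropy of polynomials of the inputs, and an outer nested linear code over many blocks removes the remaining uncertainty. The graded entropies are single-letter bounds on the entropies of one block.

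\subsection{The Inner Code}

Fix a graded input, and index the positions of a block by $\alpha\in\F_Q$. Independently for each $(k,j)$, draw a uniformly random polynomial over $\F_Q$ of degree at most $\lfloor\rho_jQ\rfloor$. Its value at $\alpha$ is the value of $V_{kj}$ at position $\alpha$. Generate $\bar U_k$, $X_k$, and $Y$ letter by letter from their conditional laws. A superscript $Q$ denotes a whole block.

\begin{lemma}\label{lem:inner}
The blocks $U_1^Q,\ldots,U_K^Q$ are independent. For $W$ and $\tilde Y$ as in Definition~\ref{def:cond},
\[
H(U_k^Q)\ge Q\,\Hg(U_k),\qquad H(W^Q|\tilde Y^Q)\le Q\,\Hg(W|\tilde Y).
\]
\end{lemma}

\begin{IEEEproof}
Independence holds by construction. Since $\lfloor\rho_jQ\rfloor\ge1$, the values of each polynomial at two distinct points are independent and uniform. So every position has the single-letter law, and the positions are pairwise independent. Since $\lfloor\rho_jQ\rfloor<Q$, evaluation is injective, and
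\[
H(U_k^Q)=\sum_j(\lfloor\rho_jQ\rfloor+1)\log Q+QH(\bar U_k|V_k)\ge Q\,\Hg(U_k).
\]

By the chain rule, the second bound follows once we show $H(F^Q|\tilde Y^Q)\le Q\cost(F|\tilde Y)$ for all $F$ and $\tilde Y$. The bound $QH(F|\tilde Y)$ is subadditivity. Now let $F$ have weighted degree $\theta\le1$. Then $F^Q$ lists the values of a univariate polynomial of degree at most $\theta Q$.

Let $\omega$ attain the minimum in~\eqref{eq:cost}. Given the block, draw independent bits $E_\alpha$ with means $\omega(\tilde Y_\alpha)$, and put $\Sigma=\sum_\alpha E_\alpha$. The bits are pairwise independent, so $\Sigma$ has mean at least $\theta Q$ and variance at most $Q/4$. At most $Q^{(\theta Q+1-\Sigma)^+}$ polynomials of degree at most $\theta Q$ take prescribed values at $\Sigma$ points. Therefore
\begin{align*}
H(F^Q|\tilde Y^Q)&=H(F^Q|\tilde Y^Q,E^Q)\\
&\le\sum_\alpha H(E_\alpha F_\alpha|\tilde Y_\alpha,E_\alpha)+\E(\theta Q+1-\Sigma)^+\log Q.
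\end{align*}
Each term of the sum equals the minimum in~\eqref{eq:cost}. Finally,
\[
\E(\theta Q+1-\Sigma)^+\le1+\tfrac12\E|\Sigma-\E\Sigma|\le1+\tfrac14\sqrt Q\le\sqrt Q,
\]
and $\sqrt Q\log Q=Q\gamma$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:many}}\label{sec:ach}

The outer code acts on blocks, so we need a version of~\cite[Theorem~1]{LFPNG2} for vector-valued letters.

\begin{lemma}\label{lem:outer}
Let $U_1,\ldots,U_K$ be independent, take values in a finite $\F_q$-vector space $\mathbb V$, and drive a DM-MAC through symbol mappings. Let $\Bc$ contain the rows of $\Ab$, and let $h_1,\ldots,h_K>0$. Suppose that every proper subspace $\Cc$ of $\Bc$ has a complement $\Dc$ whose information sets $\Tc$ all satisfy
\begin{equation}\label{eq:hash}
\sum_{k\in\Tc}h_k>H(W_\Bc|Y,W_\Cc).
\end{equation}
If $R_k<H(U_k)-h_k$ and $R_k<R_0$ for all $k$, then there are codes with rates $R_k$ and vanishing probability of error. Their labels may be taken in any $\F_q$-vector spaces $\mathbb L_n$ with $2^{nR_0}\le|\mathbb L_n|<\infty$.
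\end{lemma}

\begin{IEEEproof}
Order the users so that $h_1\le\cdots\le h_K$. Put $s_k=\lceil nh_k/\log q\rceil$ and fix a small $\delta>0$.

\noindent\textbf{Codebook generation.}
Independently draw uniformly random $\F_q$-linear maps $\lambda_1,\ldots,\lambda_{s_K}:\mathbb V^n\to\F_q$ and $\Gamma:\mathbb V^n\to\mathbb L_n$, and i.i.d.\ sequences $U_k^n$. Let $\sigma_k=(\lambda_i(U_k^n):i\le s_k)$. Draw the codewords of user $k$ independently from the conditional law of $U_k^n$ given $(\lambda,\sigma_k)$. The maps and the syndromes $\sigma_k$ are part of the code.

\noindent\textbf{Encoding.}
A message with codeword $u_k^n$ has label $\Gamma(u_k^n)$ and is sent through the symbol mapping. The $U_k^n$ are conditionally independent given $(\lambda,\sigma_1,\ldots,\sigma_K)$. Hence the transmitted codewords have the same joint law with the maps and syndromes as the $U_k^n$, and we identify them with the $U_k^n$. In particular, they are i.i.d.\ and independent of the maps.

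\noindent\textbf{Decoding.}
View $W_\Bc^n$ as the linear map $\bb\mapsto\sum_kb_kU_k^n$ from $\Bc$ to $\mathbb V^n$. Call a linear map $w:\Bc\to\mathbb V^n$ \emph{typical} if, under the i.i.d.\ law,
\[
p(w\,|\,Y^n,w|_\Cc)\ge2^{-n(H(W_\Bc|Y,W_\Cc)+\delta)}\quad\text{for every proper subspace }\Cc.
\]
Call it \emph{consistent} if $\lambda_i(w(\bb))=\sum_kb_k\lambda_i(U_k^n)$ for all nonzero $\bb\in\Bc$ and all $i\le\min\{s_k:b_k\ne0\}$. The right-hand sides are known from the syndromes. The decoder looks for a unique typical and consistent $w$, and outputs $\Gamma(w(\ab))$ for each row $\ab$ of $\Ab$.

\noindent\textbf{Analysis of the probability of error.}
The true map is consistent, and it is typical with probability tending to one. Condition on the transmitted sequences and $Y^n$. Classify each wrong typical $w$ by the kernel $\Cc$ of $\Delta=w-W_\Bc^n$. Each class has at most $2^{n(H(W_\Bc|Y,W_\Cc)+\delta)}$ members.

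Take a row echelon basis $(\bb^{(k)}:k\in\Tc)$ of the complement $\Dc$, where the first nonzero entry of $\bb^{(k)}$ is in position $k$. Then $\Tc$ is an information set of $\Dc$, and the vectors $\Delta(\bb^{(k)})$ are linearly independent. Consistency requires $\lambda_i(\Delta(\bb^{(k)}))=0$ for all $k\in\Tc$ and $i\le s_k$. This has probability $q^{-\sum_{k\in\Tc}s_k}$. By~\eqref{eq:hash} and the union bound, the probability of error tends to zero if $\delta$ is small.

It remains to make the labels distinct. We have $p(\sigma_k|\lambda)\ge q^{-s_k}/n$ with probability at least $1-1/n$. By the law of large numbers, with probability tending to one,
\[
p(U_k^n|\lambda,\sigma_k)\le2^{-n(H(U_k)-h_k-\delta)}.
\]
On this event, the probability that another message of user $k$ shares the transmitted label is at most $2^{nR_k}(2^{-n(H(U_k)-h_k-\delta)}+2^{-nR_0})$, which tends to zero for small $\delta$. So there are codes in which both the probability of error and the fractions of messages with shared labels vanish. Give those messages distinct unused labels, and count their transmission as an error.
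\end{IEEEproof}

To prove Theorem~\ref{thm:many}, choose $\delta>0$ so that its hypotheses still hold for the rates $R_k+2\delta$. Apply Lemma~\ref{lem:outer} to the $Q$-fold product channel, with letters $U_k^Q$ and
\[
h_k=Q\big(\Hg(U_k)-R_k-2\delta\big).
\]
These numbers are positive by Remark~\ref{rem:contains}. By Lemma~\ref{lem:inner}, inequality~\eqref{eq:many} implies~\eqref{eq:hash}, and $Q(R_k+\delta)<H(U_k^Q)-h_k$. With $\mathbb L_n=\F^{nQ}$, we obtain codes of blocklength $nQ$ and rates $R_k+\delta$ per channel use. Padding handles the other blocklengths.

Theorem~\ref{thm:one} is the case where $\Bc$ is spanned by $\ab$. The only proper subspace is then $\{\mathbf 0\}$, and the information sets are the singletons.

\section{Proof of Theorem~\ref{thm:gain}}\label{sec:gain}

The channel has $L$ layers, each of which can carry $C/L$ bits. Each layer is disturbed by products of the inputs to earlier layers. The graded scheme resolves these products cheaply and computes over all the layers. We will show that a scheme in the benchmark can compute over essentially only one.

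\subsection{The Channel}

\begin{lemma}\label{lem:bilinear}
Let $\mu,\nu,r$ be positive integers with $r\nu>4\mu$. There is a bilinear map $\phi:\F_Q^\mu\times\F_Q^\mu\to\F_Q^\nu$ with the following property. If $x_1,\ldots,x_r,x_1',\ldots,x_r'$ are linearly independent, and so are $y_1,\ldots,y_r,y_1',\ldots,y_r'$, then $\phi(x_i,y_j')\ne\phi(x_j',y_i)$ for some $i,j$.
\end{lemma}

\begin{IEEEproof}
For any such vectors, the $r^2$ tensors $x_i\otimes y_j'-x_j'\otimes y_i$ are linearly independent. A uniformly random $\phi$ vanishes on all of them with probability $Q^{-\nu r^2}$. There are at most $Q^{4r\mu}<Q^{\nu r^2}$ choices of vectors.
\end{IEEEproof}

Fix an integer $L\ge2K/\epsilon$, and put $c=C/L$. Start with $m_1=1$, and for $\ell=2,\ldots,L$ define
\begin{equation}\label{eq:dims}
\mu_\ell=\sum_{i<\ell}m_i,\qquad
\nu_\ell=\frac{m_{\ell-1}}{K^2L},\qquad
r_\ell=\Big\lfloor\frac{4\mu_\ell}{\nu_\ell}\Big\rfloor+1,\qquad
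m_\ell=\frac{\nu_\ell}{12r_\ell^2}.
\end{equation}
Multiply all $m_\ell,\mu_\ell,\nu_\ell$ by a common denominator. They become integers, and~\eqref{eq:dims} still holds. Both $m_\ell$ and $\nu_\ell$ decrease with $\ell$.

Let $Q$ be a large power of $q$, and put
\[
\Lambda=\log Q,\qquad\rho_\ell=\frac{c}{m_\ell\Lambda},\qquad\eta=\sum_{\ell=1}^L\rho_\ell.
\]
Throughout this section, $o(1)$ and $O(1)$ refer to $Q\to\infty$ with $K,N,C,L$ fixed. They are uniform over all auxiliary fields and variables. Note that $\eta=o(1)$, and that $1/Q\le\rho_\ell<1/2$ for large $Q$.

The input of user $k$ is $X_k=(X_{k1},\ldots,X_{kL})$, with $X_{k\ell}\in\F_Q^{m_\ell}$. Write $X_{k,<\ell}\in\F_Q^{\mu_\ell}$ for its first $\ell-1$ layers. For $\ell\ge2$, take $\phi_\ell$ from Lemma~\ref{lem:bilinear} with parameters $(\mu_\ell,\nu_\ell,r_\ell)$, and form the column vector
\[
G_\ell=\big(\phi_\ell(X_{k,<\ell},X_{k',<\ell}):1\le k<k'\le K\big).
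\]
At each use, the channel independently draws uniformly random matrices $\Zb=(\Zb_2,\ldots,\Zb_L)$ over $\F_Q$, where $\Zb_\ell$ has size $m_\ell\times\binom K2\nu_\ell$. It also independently draws a state $S\in\{0,\ldots,L\}$ with $\Prob\{S=\ell\}=\rho_\ell$ for $\ell\ge1$. The output is $Y=(S,\Zb,Y_{(S)})$, where $Y_{(0)}$ is a constant and
\[
Y_{(1)}=\sum_kX_{k1},\qquad Y_{(\ell)}=\sum_kX_{k\ell}+\Zb_\ell G_\ell\quad(\ell\ge2).
\]
For every joint input law,
\begin{equation}\label{eq:cut}
I(X_1,\ldots,X_K;Y)\le\sum_\ell\rho_\ell m_\ell\Lambda=C.
\end{equation}

\subsection{Proof of (i) and (ii)}

Take $t=0$ and $X_k=a_kV_k$, and give weight $\rho_\ell$ to every coordinate in layer $\ell$. Then $\Hg(U_k)=C$ and $W_{\ab}=\sum_kX_k$.

In Definition~\ref{def:cond}, first list the coordinates of $G_2,\ldots,G_L$. A coordinate of $G_\ell$ has weighted degree at most $2\rho_{\ell-1}$, so it costs at most $2\rho_{\ell-1}\Lambda+\gamma$. Next list the coordinates of $W_{\ab}$. One in layer $\ell$ has weighted degree $\rho_\ell$, and is determined by $(Y,G_2,\ldots,G_L)$ when $S=\ell$. With $\omega$ the indicator of $\{S=\ell\}$, it costs at most $\gamma$. The length of the list does not depend on $Q$, so for large $Q$,
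\[
\Hg(W_{\ab}|Y)\le\sum_{\ell=2}^LK^2\nu_\ell\rho_{\ell-1}\Lambda+o(1)=\frac{L-1}{L}\,c+o(1)<c\le\epsilon C.
\]
This proves (i). Since the desired combination and the other messages determine message $k$, Fano's inequality and~\eqref{eq:cut} give (ii).

\subsection{A Bound for One Channel Use}

The next lemma says that a map from Lemma~\ref{lem:bilinear} cannot be predicted from a sum that reveals little about either summand. It is proved in Appendix~\ref{app:copy}.

\begin{lemma}\label{lem:copy}
Let $\phi$ and $r$ be as in Lemma~\ref{lem:bilinear}. Let $U_1,U_2$ have any joint law on a finite abelian group, and let $W_0$ be either $U_1+U_2$ or a constant. Let $f,g$ map the group to $\F_Q^\mu$, and put $G=\phi(f(U_1),g(U_2))$. If every value of $f(U_1)$ and of $g(U_2)$ has probability at most $2^{-\tau}$, then
\[
\tau\le2r\log Q+4r(r\kappa+1),
\]
where $\kappa=2I(U_1;U_2)+2\max_{k=1,2}I(W_0;U_k)+2H(G|W_0)$.
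\end{lemma}

Let $\mathbb K,\Bc,\Theta,U_k,X_k$ be as in Definition~\ref{def:lin}, and write $W=W_\Bc$. Call a set $\Sc\subseteq[1:K]$ \emph{free} if no nonzero vector of $\Bc$ is supported in $\Sc$. Equivalently, $\Sc$ is disjoint from some information set of $\Bc$.

\begin{lemma}\label{lem:layer}
Suppose that $U_k$ is a function of $\Theta$ whenever $\{k\}$ is not free, and that $I(W;U_\Sc|\Theta)\le NC$ for every free $\Sc$. Then $I(W;Y|\Theta)\le\frac32c+o(1)$.
\end{lemma}

\begin{IEEEproof}
\noindent\textbf{Step 1: Conditioning.}
Let $J_k$ be the least $\ell\in[2:L]$ with $p(X_{k,<\ell}|\Theta)\le Q^{-\nu_\ell}$, or $L+1$ if there is none. Put $J=(J_1,\ldots,J_K)$. Since $J_k$ is a function of $(\Theta,U_k)$, the $U_k$ are conditionally independent given $(\Theta,J)$. We have $H(J)\le K\log L$, and the output is uninformative when $S=0$. Hence
\[
I(W;Y|\Theta)\le I(W;Y|\Theta,J)+\eta K\log L=I(W;Y|\Theta,J)+o(1).
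\]
Define $d(\vartheta,j)=\sum_{\Sc\text{ free}}I(W;U_\Sc|\Theta=\vartheta,J=j)$. Its mean is at most $2^K(NC+K\log L)=O(1)$. Call $(\vartheta,j)$ \emph{regular} if
\[
d(\vartheta,j)\le\Lambda^{1/3}\quad\text{and}\quad\Prob\{J_k=j_k|\Theta=\vartheta\}\ge1/Q\ \text{ for all }k.
\]
The other pairs have total probability at most $O(\Lambda^{-1/3})+KL/Q$. By~\eqref{eq:cut}, they contribute $o(1)$.

From now on, we condition on a regular pair and omit it from the notation. For $\ell\in[2:L]$, the definition of $J_k$ gives two facts.
\begin{enumerate}
\item[(a)] If $\ell<j_k$, then $X_{k,<\ell}$ takes at most $Q^{\nu_\ell}$ values.
\item[(b)] If $\ell\ge j_k$, then each value of $X_{k,<\ell}$ has probability at most $Q^{1-\nu_{j_k}}\le Q^{1-\nu_\ell}$. Also $\{k\}$ is free, since otherwise $X_k$ is a function of $\Theta$ and $j_k=L+1$.
\end{enumerate}
Let $\ell^*$ be the second smallest of $j_1,\ldots,j_K$, counted with multiplicity. We bound the terms of
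\begin{equation}\label{eq:layers}
I(W;Y)=\sum_{\ell=1}^L\rho_\ell\,I(W;Y_{(\ell)}|\Zb).
\end{equation}
The term $\ell=\ell^*-1$ is at most $\rho_\ell m_\ell\Lambda=c$.

\noindent\textbf{Step 2: Layers $\ell\le\ell^*-2$.}
Given $\Zb$, the variable $Y_{(\ell)}$ is a function of $X_{1,<\ell+1},\ldots,X_{K,<\ell+1}$. At most one user has $j_k\le\ell+1$. By (b), that user has $I(W;U_k)\le\Lambda^{1/3}$. By (a), each other user has $H(X_{k,<\ell+1})\le\nu_{\ell+1}\Lambda$. So the term is at most
\[
\rho_\ell\big(\Lambda^{1/3}+K\nu_{\ell+1}\Lambda\big)=\frac{c}{KL}+o(1).
\]
Together, these layers contribute at most $c/2+o(1)$.

\noindent\textbf{Step 3: For $\ell\ge\ell^*$, the interference is unpredictable.}
Let $\Ec$ be the event $\{p(G_\ell|W)>Q^{-m_\ell}\}$. We claim that $\Prob(\Ec)<\Lambda^{-1/3}$ for large $Q$. Suppose not, and let $I'$ and $H'$ denote quantities conditioned on $\Ec$. For any variables $A,B$, we have $\Prob(\Ec)I'(A;B)\le I(A;B)+1$. Choose users $k<k'$ with $j_k,j_{k'}\le\ell$. Then
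\[
I'(U_k;U_{k'})\le2\Lambda^{2/3},\qquad I'(W;U_\Sc)\le2\Lambda^{2/3}\ \text{ for every free }\Sc.
\]
Put $G=\phi_\ell(X_{k,<\ell},X_{k',<\ell})$. On $\Ec$, at most $Q^{m_\ell}$ values of $G_\ell$ occur with each value of $W$. Hence $H'(G|W)\le m_\ell\Lambda$. By (b), both $\{k\}$ and $\{k'\}$ are free. There are two cases.

If $\{k,k'\}$ is free, let $W_0$ be constant. Then
\[
H'(G|W_0)\le H'(G|W)+I'(W;U_k,U_{k'}).
\]

Otherwise, some $W_0=\beta U_k+\beta'U_{k'}$ with $\beta,\beta'\ne0$ is a function of $W$. Since $G$ is a function of $(U_k,W_0)$,
\[
H'(G|W_0)\le H'(G|W)+I'(U_k;W|W_0)\le H'(G|W)+I'(U_k;W).
\]

Apply Lemma~\ref{lem:copy} conditionally on $\Ec$, to $(U_k,U_{k'})$ in the first case and to $(\beta U_k,\beta'U_{k'})$ in the second. In both cases, $\kappa\le2m_\ell\Lambda+12\Lambda^{2/3}$. By (b), we may take $\tau=(\nu_\ell-1)\Lambda-\frac13\log\Lambda$. Dividing the conclusion of the lemma by $\Lambda$ gives
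\[
12r_\ell^2m_\ell-1=\nu_\ell-1\le2r_\ell+8r_\ell^2m_\ell+o(1).
\]
This fails for large $Q$, because $4r_\ell^2m_\ell-2r_\ell-1\ge1$. The claim follows.

\noindent\textbf{Step 4: Layers $\ell\ge\ell^*$.}
We use the collision argument behind the leftover hash lemma~\cite{ILL}. Fix a value $u$ of $(U_1,\ldots,U_K)$, with corresponding values $w$ of $W$ and $g$ of $G_\ell$. Write $y(u,\Zb)$ for the resulting $Y_{(\ell)}$. If $u'$ gives a different value of $G_\ell$, then $y(u',\Zb)=y(u,\Zb)$ with probability $Q^{-m_\ell}$. Thus
\[
\E_{\Zb}\,p\big(y(u,\Zb)\,\big|\,w,\Zb\big)\le p(g|w)+Q^{-m_\ell}.
\]
By Jensen's inequality,
\[
H(Y_{(\ell)}|W,\Zb)\ge-\E\log\big(p(G_\ell|W)+Q^{-m_\ell}\big)\ge(1-\Prob(\Ec))\,m_\ell\Lambda-1.
\]
The corresponding term of~\eqref{eq:layers} is therefore at most $c\Prob(\Ec)+\rho_\ell=o(1)$. Adding the three ranges of $\ell$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of (iii)}

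Take a tuple that satisfies (L1) and (L2) for the $N$-fold channel, whose output is $Y^N$. It suffices to show that $\sum_kR_k\le N(1+\epsilon)C$, since this bound is preserved by taking the closed convex hull.

Let $\Kc=\{k:\eb_k\in\Bc\}$ be the set of users for which $\{k\}$ is not free. Every information set of $\Bc$ contains $\Kc$. By (L2) and~\eqref{eq:cut},
\begin{equation}\label{eq:private}
\sum_{k=1}^KR_k'+\sum_{k\in\Kc}R_k''\le NC.
\end{equation}
If $\Kc=[1:K]$, we are done. Otherwise, $\Cc=\operatorname{span}\{\eb_k:k\in\Kc\}$ is a proper subspace of $\Bc$. Let $\Dc$ be its complement from (L1), and put $\bar\Theta=(\Theta,U_\Kc)$.

Let $\Tc$ be any information set of $\Bc$. A vector of $\Bc$ that vanishes on $\Tc\setminus\Kc$ lies in $\Cc$. By comparing dimensions, $\Tc\setminus\Kc$ is an information set of $\Dc$. Also, given $U_{\Tc^c}$, the variables $W$ and $U_\Tc$ determine each other. So $H(U_{\Tc\setminus\Kc}|\Theta)=H(W|\bar\Theta,U_{\Tc^c})$, and (L1) becomes
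\begin{equation}\label{eq:shared}
\sum_{k\in\Tc\setminus\Kc}R_k''\le I(W;Y^N|\bar\Theta)-I(W;U_{\Tc^c}|\bar\Theta).
\end{equation}
The left-hand side is nonnegative, so $I(W;U_{\Tc^c}|\bar\Theta)\le NC$. Every free set lies in some $\Tc^c$, and the $U_k$ are conditionally independent given $\bar\Theta$. Hence Lemma~\ref{lem:layer} applies, with $\bar\Theta$, to each of the $N$ channel uses.

Consider $I(W;Y_i|\bar\Theta,Y^{i-1})$. With probability at least $1-N\eta$, all earlier states are zero. In that case, $Y^{i-1}$ is independent of $(\bar\Theta,W,Y_i)$. In every other case, the conditional mutual information is at most $C$ by~\eqref{eq:cut}. Therefore, for large $Q$,
\[
I(W;Y^N|\bar\Theta)\le\sum_{i=1}^NI(W;Y_i|\bar\Theta)+N^2\eta C\le N\big(\tfrac32c+o(1)\big)\le2Nc.
\]
No coordinate vanishes on $\Bc$, so every user belongs to some information set. Thus~\eqref{eq:shared} gives $R_k''\le2Nc$ for all $k\notin\Kc$. Together with~\eqref{eq:private},
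\[
\sum_{k=1}^KR_k\le NC+2KNc=N\Big(1+\frac{2K}{L}\Big)C\le N(1+\epsilon)C.
\]
This completes the proof of Theorem~\ref{thm:gain}.

\section{Concluding Remarks}

Even when the receiver wants only a sum, the behavior of a code under multiplication can determine the computation rate. Graded entropies express this effect in single-letter form. On the channels constructed here, it accounts for nearly the whole gap between time division and capacity.

Several questions remain. The polynomial part of a graded input is uniform, and we do not know how to shape it while keeping products of low degree. The loss $\gamma$ is small only for large fields, so our results do not show a gain on any prescribed small channel or on the Gaussian MAC. It would be useful to know how the largest gain grows with the alphabet size.

\appendices

\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

\noindent\textbf{Step 1: One copy.}
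Let $(U_1',U_2')$ be a conditionally independent copy of $(U_1,U_2)$ given $(W_0,G)$. The joint entropy of the four variables is
\[
h=2H(U_1,U_2)-H(W_0,G).
\]
Regroup them as $\Pi=(U_1,U_2')$ and $\Pi'=(U_1',U_2)$. We will find a variable $D$ that is a function of $\Pi$ and also a function of $\Pi'$, such that
\begin{equation}\label{eq:kappa}
I(\xi;D)+I(\Pi;\Pi'|D)\le\kappa\qquad\text{for each }\xi\in\{U_1,U_2,U_1',U_2'\}.
\end{equation}

If $W_0$ is constant, take $D$ constant. Then
\[
I(\Pi;\Pi')\le2H(U_1)+2H(U_2)-h=2I(U_1;U_2)+H(G)\le\kappa.
\]

If $W_0=U_1+U_2$, take $D=U_2'-U_1=U_2-U_1'$. Given $D$, either coordinate of $\Pi$ determines $\Pi$, and likewise for $\Pi'$. Since $D$ is a function of each pair,
\[
H(D)\le I(\Pi;\Pi')\le2H(U_1)+2H(U_2)-h.
\]
For $k=1,2$, it follows that
\begin{align*}
I(U_k;D)+I(U_k';D)+I(\Pi;\Pi'|D)&=H(D)+2H(U_k)-h\\
&\le2H(U_1)+2H(U_2)+2H(U_k)-2h\\
&\stackrel{(a)}{=}2I(U_1;U_2)+2I(U_k;W_0,G)\\
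&\le\kappa,
\end{align*}
where $(a)$ uses $H(U_k,W_0,G)=H(U_1,U_2)$. This proves~\eqref{eq:kappa}.

\noindent\textbf{Step 2: Many copies.}
Given $\Pi'$, draw $\Pi_1,\ldots,\Pi_r$ independently from the conditional law of $\Pi$. Given $\Pi^r=(\Pi_1,\ldots,\Pi_r)$, draw $\Pi_1',\ldots,\Pi_r'$ independently from the conditional law of $\Pi'$. Every pair $(\Pi_i,\Pi_j')$ then has the law of $(\Pi,\Pi')$, and all pairs share the same $D$.

Apply $f$ to first coordinates and $g$ to second coordinates. This turns $\Pi_i$ into vectors $(x_i,y_i)$ and $\Pi_j'$ into vectors $(x_j',y_j')$. The copy in Step 1 has the same value of $G$ as the original, so almost surely
\begin{equation}\label{eq:swap}
\phi(x_i,y_j')=\phi(x_j',y_i)\qquad\text{for all }i,j.
\end{equation}

Reveal the pairs in the order $\Pi_1,\ldots,\Pi_r,\Pi_1',\ldots,\Pi_r'$. For a coordinate $\xi$ of $\Pi_i$, data processing and~\eqref{eq:kappa} give
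\[
I(\xi;\Pi_1,\ldots,\Pi_{i-1})\le I(\xi;\Pi')\le\kappa.
\]
For a coordinate $\xi$ of $\Pi_j'$, the two conditional independences give
\[
I(\xi;\Pi^r,\Pi_1',\ldots,\Pi_{j-1}')=I(\xi;\Pi^r)\le I(\xi;D)+rI(\Pi;\Pi'|D)\le r\kappa.
\]

\noindent\textbf{Step 3: Linear independence.}
Suppose that $\tau>2r\log Q+4r(r\kappa+1)$. Consider the event that a given $x$-vector lies in the span of the $x$-vectors revealed before it. If it were independent of the earlier pairs, this event would have probability at most $Q^{2r}2^{-\tau}$. By data processing for relative entropy, its actual probability is at most
\[
\frac{r\kappa+1}{\tau-2r\log Q}<\frac1{4r}.
\]
The same holds for the $y$-vectors. There are $4r$ such events, so with positive probability none occurs. Both families are then linearly independent and satisfy~\eqref{eq:swap}, contradicting the choice of $\phi$.

\section{Proof of Corollary~\ref{cor:int}}\label{app:int}

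Choose $\tilde R\in(R,\log p)$ that still satisfies~\eqref{eq:one}. Choose $R_0\in(\tilde R,\log p)$ so close to $\tilde R$ that
\begin{equation}\label{eq:boxrate}
\tilde R-R_0\frac{\log K}{\log p}>R\Big(1-\frac{\log K}{\log p}\Big).
\end{equation}
Lemma~\ref{lem:outer} allows any sufficiently large label space. So Section~\ref{sec:ach} gives codes of blocklength $n$ and symmetric rate $\tilde R$ for the sum of labels in $\F_p^{n'}$, where $n'=\lceil nR_0/\log p\rceil\le n$.

Identify $\F_p$ with $\{0,\ldots,p-1\}$, and split it into $K$ intervals of at most $\lceil p/K\rceil$ integers. This splits the label space into $K^{n'}$ boxes. For each user, select the box that contains the label of a uniformly random message. With probability at least $1-K/n$, each selected box holds at least $2^{n\tilde R}K^{-n'}/n$ messages of its user.

Condition on this event. In each selected box, keep a uniformly random subset of messages of the size needed for the claimed rate. By~\eqref{eq:boxrate}, this is possible for large $n$. The expected probability of error is at most $(1-K/n)^{-1}$ times the original one, so it vanishes for some choice of boxes and subsets.

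With the boxes fixed, each coordinate of the integer sum of the labels lies in a known interval of length at most $K(\lceil p/K\rceil-1)<p$. It is therefore determined by its residue modulo $p$. Divide the labels of user $k$ by $a_k$, and pad them with zeros to length $n$. This gives the required code with labels in $\mathbb R^n$.

For the last assertion, choose a prime $p$ with $\log p>C$ and $\log K/\log p\le\epsilon/2$. Apply Theorem~\ref{thm:gain} with $\F=\F_q=\F_p$, the all-ones vector, and $\epsilon/2$. The proof of (ii) does not depend on the field of the labels.

\begin{thebibliography}{99}

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

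\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684, 2013.

\bibitem{AH} R.~Ahlswede and T.~S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.

\bibitem{LFPNG} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.

\bibitem{LFPNG2} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``Towards an algebraic network information theory: Simultaneous joint typicality decoding,'' arXiv:1901.03274, 2019.

\bibitem{PLFNG} A.~Pastore, S.~H. Lim, C.~Feng, B.~Nazer, and M.~Gastpar, ``A unified discretization approach to compute--forward: From discrete to continuous inputs,'' arXiv:2110.00132, 2021.

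\bibitem{SLK} P.~Sen, S.~H. Lim, and Y.-H. Kim, ``On the optimal achievable rates for linear computation with random homologous codes,'' arXiv:1805.03338, 2018.

\bibitem{NW} U.~Niesen and P.~Whiting, ``The degrees of freedom of compute-and-forward,'' arXiv:1101.2182, 2011.

\bibitem{TW} Y.~Tsujino and S.~Watanabe, ``The condition for structured coding to improve random coding in the binary modulo-sum problem,'' arXiv:2606.25570, 2026.

\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.

\bibitem{LCC} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{Zamir} R.~Zamir, ``Anti-structure problems,'' arXiv:1109.0414, 2011.

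\bibitem{Malak} D.~Malak, ``Structured codes for distributed matrix multiplication,'' arXiv:2501.00371.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{Ol} A.~Yu. Ol'shanskii, ``The number of generators and orders of Abelian subgroups of finite $p$-groups,'' \emph{Math. Notes}, vol.~23, 1978.

\bibitem{BGH} J.~Buhler, R.~Gupta, and J.~Harris, ``Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups,'' \emph{J. Algebra}, vol.~108, no.~1, pp.~269--279, 1987.

\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010.

\bibitem{Sz} B.~Szegedy, ``An information theoretic approach to Sidorenko's conjecture,'' arXiv:1406.6738, 2014.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

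\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.

\end{thebibliography}

\end{document}
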